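\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Prefix Codes over Countably Infinite Alphabets: Probability Intervals for the Codeword Length of a Symbol of Any Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For binary prefix coding of countably infinite sources, Liu and Yan gave intervals of the largest probability $p_1$ that force its optimal codeword length. We treat the $r$-th largest probability $p_r$ for every $r$, for sources of finite entropy. When $r<2^k$, the values of $p_r$ compatible with the optimal length $l_r=k$ form an interval, and we find its left endpoint in closed form. The right endpoint is $2/(2^{k-r}F_{r+2}+F_{r+1})$ for $r<k$, where $F_j$ is the $j$-th Fibonacci number, and $1/r$ for $r>2^{k-2}$. For the ranks in between it is given by a finite minimization over trees. We reduce this minimization to an explicit one in four integer variables when $r-k$ exceeds an absolute constant, which we do not compute. We also obtain, for every $r$ and up to endpoints, the complete list of intervals on which $p_r$ determines $l_r$. For $r\ge2$, such an interval exists if and only if $r$ is a power of two.
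\end{abstract}

\section{Introduction and Motivation}
Let $\mathcal S=(\mathcal X,\mathcal P)$ be a discrete memoryless source of finite entropy on $\mathcal X=\{1,2,\ldots\}$, with probabilities
\begin{equation}\label{eq:sorted}
p_1\ge p_2\ge\cdots>0 .
\end{equation}
Huffman's algorithm \cite{Huffman} starts from the two least likely symbols, and such a source has none. Optimal codes have been found for special distributions, beginning with the geometric ones \cite{Golomb,GvV}, and Linder \textit{et al.} \cite{Linder} proved that an optimal code always exists. In the absence of a general construction, it is natural to ask what a single probability $p_r$ reveals about the optimal length $l_r$.

For the most likely symbol, Liu and Yan \cite{LiuYan} recently proved, for finite and for infinite sources, that
\begin{equation}\label{eq:LY}
\frac{2}{2^{k+1}+1}<p_1<\frac1{2^k-1}\quad\Longrightarrow\quad l_1=k .
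\end{equation}
They also gave examples showing that the interval cannot be enlarged when $k=2$. Conditions of this kind on $p_1$ go back to Johnsen \cite{Johnsen}, Montgomery and Abrahams \cite{MA}, and Capocelli and De~Santis \cite{CDS}. Baer \cite{Baer} later obtained analogues for nonlinear costs. We claim no novelty for the case $r=1$.

Another line of work disregards the rank of the symbol. Katona and Nemetz \cite{KN} showed that a symbol with a Huffman codeword of length $k$ has probability at most $1/F_{k+1}$. Abu-Mostafa and McEliece \cite{AM} and Buro \cite{Buro} bounded the longest codeword in terms of the smallest probabilities, and Vinokur \cite{Vinokur} found the lightest integer weights for Huffman trees of maximal height. Schack \cite{Schack} used the Fibonacci bound to show that atypically long codewords have small total probability.

The bound for rank one has order $2^{-k}$, whereas the rank-free bound has order $1.618^{-k}$. We know of no earlier result that gives the sharp dependence on the rank. This paper studies the set $I(r,k)$ of all values of $p_r$ for which $l_r=k$ can occur. Its contributions are the following.
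\begin{enumerate}
\item For all $r<2^k$, we prove that $I(r,k)$ is an interval and identify both endpoints (Theorem~\ref{thm:main}). They are in closed form, except for the right endpoint when $k+2\le r\le2^{k-2}$, which is given by a minimum over finitely many trees. For example, if $k\ge3$ then the largest value of $p_2$ that allows $l_2=k$ is $1/(3\cdot2^{k-3}+1)$. The Katona--Nemetz bound is strictly improved for every rank other than $k$ and $k+1$.
\item We extend \eqref{eq:LY} to all ranks, with a converse (Corollary~\ref{cor:forced}). Up to endpoints, the only further intervals that force a length are $p_2\in(\frac14,\frac12)$ and $p_r\in(\frac1{r+1},\frac1r)$ for $r=4,8,16,\ldots$
\item We evaluate the minimum over trees exactly, as a minimum in four integer variables, whenever $r-k$ exceeds an unspecified absolute constant. We find its order of magnitude in all cases (Theorem~\ref{thm:phi}).
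\end{enumerate}

\section{Preliminary}
This section fixes the notation, recalls two facts about Huffman codes, and shows how finite examples yield infinite ones.

\subsection{Notations}
A source is finite or countably infinite, satisfies \eqref{eq:sorted}, and has at least two symbols and finite entropy. An optimal code is a binary prefix code minimizing $\sum_ip_il_i$. Equiprobable symbols are numbered so that $l_1\le l_2\le\cdots$. For positive integers $r$ and $k$, put
\[
I(r,k)\triangleq\{p_r:\ \mathcal S\text{ is infinite and has an optimal code with }l_r=k\}.
\]
The code tree consists of all prefixes of codewords, and the probability of a node is that of the symbols below it. A tree is \textit{full} if every internal node has two children. Examples are specified by unnormalized weights.

We write $F_0=0$, $F_1=1$, $F_{j+1}=F_j+F_{j-1}$, $\varphi=(1+\sqrt5)/2$ and $\gamma=1-\log_2\varphi\approx0.306$. The constants implied by $O$, $\Omega$ and $\asymp$ are absolute.

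\subsection{Properties of Optimal Code Trees}
\begin{theorem}[\cite{Huffman}]\label{thm:huff}
Merge two least likely symbols of a finite source, and take an optimal tree for the merged source. Splitting the merged leaf gives an optimal tree for the original source.
\end{theorem}

\begin{theorem}[Sibling property \cite{Gallager}]\label{thm:sib}
A full code tree for a finite source is optimal if its non-root nodes can be listed in nonincreasing order of probability with siblings adjacent.
\end{theorem}

Call a finite full ordered tree \textit{left-justified} if its leaf depths do not increase from left to right. These are the canonical trees of \cite{SK}, up to reflection. The next lemma is the standard exchange argument.

\begin{lemma}\label{lem:exch}
The tree of an optimal code is full, and every node is at least as probable as every deeper node. For any $k$, the tree can be rearranged, without changing the lengths, so that its truncation at depth $k$ is left-justified and its nodes of depth $k$ appear in any prescribed order.
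\end{lemma}
\begin{proof}
The expected length is finite. It would decrease if we contracted a node with one child, or exchanged a node with a deeper and more probable one. Exchanges at equal depth preserve all lengths. Use them to put the internal nodes first at depths $1,\ldots,k-1$ in turn, and then to order depth $k$.
\end{proof}

\begin{lemma}\label{lem:ext}
Suppose that a finite source with $n>r$ symbols has an optimal code with $l_r=k$. Then $I(r,k)$ contains the closed interval between $p_r$ and $2^{-k}$.
\end{lemma}
\begin{proof}
The code is also optimal for the distribution $(2^{-l_i})$, whose entropy it attains. It is therefore optimal for every mixture of the two distributions, and these mixtures are nonincreasing. So it suffices to prove that $p_r\in I(r,k)$.

Replace $p_n$ by $p_n/2,p_n/4,\ldots$, with lengths $l_n+1,l_n+2,\ldots$, and call the resulting infinite distribution $(\tilde p_i)$. Stopping after $j$ halvings gives a source with $n+j$ symbols and, by Theorem~\ref{thm:huff}, an optimal code for it. Its cost $L_j$ tends to the cost of our infinite code. Let $(l_i')$ be the lengths of any prefix code of finite cost $L'$ for $(\tilde p_i)$. Using its first $n+j$ codewords for the finite source gives $L_j\le L'+\tilde p_{n+j}l'_{n+j}$. The last term tends to zero, so our infinite code is optimal.
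\end{proof}

In particular, admitting finite sources with more than $r$ symbols would not change $I(r,k)$.

\section{Properties of Reduced Trees}
This section introduces the weighted trees that govern the ranks $k\le r\le2^{k-2}$. We derive a formula for their weight, bound it from both sides, and compare it with $1/p_r$.

\begin{definition}
In a left-justified tree of height $h$, the \emph{level} of a node is $h$ minus its depth. The \emph{spine} is the leftmost path. The subtree rooted at the spine node of level $j$ is $U_j$. For $j<h$, the subtree rooted at the sibling of that node is $S_j$, and $n_j$ is its number of leaves.
\end{definition}

\begin{definition}\label{def:red}
A left-justified tree $T$ of height $h\ge2$ is \emph{reduced} if it has exactly two leaves of level $0$. These leaves get weight $1$, a leaf of level $j\ge1$ gets the weight of $U_{j-1}$, and an internal node gets the sum of the weights of its children. Let $u_j$ and $s_j$ be the weights of $U_j$ and $S_j$, and let $W(T)=u_h$.
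\end{definition}

Internal nodes off the spine are called \textit{extra}. Let $m_i$ be the number of extra nodes of level $i$, and let $e(T)=\sum_{i\ge2}m_i$. Then $T$ has $h+1+e(T)$ leaves. For $0\le e\le2^{h-1}-h$, define
\begin{equation}\label{eq:phi}
\Phi(h,e)\triangleq\min\{W(T):\ T\text{ is reduced of height }h,\ e(T)\ge e\}.
\end{equation}
The tree without extra nodes carries the Fibonacci weights familiar from \cite{KN,AM,Vinokur}.

\begin{lemma}\label{lem:basic}
Every reduced tree has the following properties.
\begin{enumerate}
\item At each level $j\ge1$, the weights do not increase from left to right and are at least $u_{j-1}$. Hence $\frac32u_{j-1}\le u_j\le2u_{j-1}$.
\item Give the leaves other weights, and let $\bar u_j$ be the new weight of $U_j$. If the leaves of level $0$ weigh at least $1$, and those of each level $j\ge1$ weigh at least $\bar u_{j-1}$, then $\bar u_j\ge u_j$ for all $j$.
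\item Put $d_i=2u_{i-2}-u_{i-1}=u_{i-2}-s_{i-2}$. Then $d_2=0$ and $1=d_3\le d_4\le\cdots$. A node of level $j\ge1$ off the spine weighs $u_{j-1}$, plus $d_i$ for each internal node of level $i$ in its subtree.
\item Put $g_j=s_j-u_{j-1}$ and $Z_j=F_{h-j+1}u_j+F_{h-j}u_{j-1}$. Then
\begin{equation}\label{eq:Z}
Z_1=F_{h+2},\qquad Z_{j+1}=Z_j+F_{h-j}g_j,\qquad Z_h=W(T).
\end{equation}
Replacing $S_j,\ldots,S_{h-1}$ by leaves gives a reduced tree of weight $Z_j$.
\item $n_{j+1}\le2n_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Level $1$ reads $2,1,\ldots,1$. Suppose that the claim holds up to level $j$. The internal nodes of level $j+1$ are sums of consecutive pairs, so they are in order. Each weighs at least $2u_{j-1}\ge u_j$, and $u_j$ is the weight of the leaves that follow them. The bounds on $u_{j+1}=u_j+s_j$ follow from $u_{j-1}\le s_j\le u_j$.

2) This follows by induction on $j$.

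3) Subtract $u_{i-1}$ from the weight of each node of level $i\ge1$. The result is $0$ at a leaf. At an internal node of level $i\ge2$ it is $d_i$ plus the results at the two children. This proves the formula. For $i\ge3$ we have $d_{i+1}-d_i=2s_{i-2}-s_{i-1}$. This is nonnegative, because $S_{i-1}$ either has two children of weight at most $s_{i-2}$, or is a leaf of weight $u_{i-2}\le2u_{i-3}\le2s_{i-2}$.

4) Substitute $u_{j+1}=u_j+u_{j-1}+g_j$, and note that $g_j=0$ when $S_j$ is a leaf.

5) If the last leaf of $S_j$ has level $i$, then $n_j\ge2^{j-i}$ and $n_{j+1}\le2^{j+1-i}$.
\end{proof}

We use two operations, both of which keep a tree reduced. A \textit{pruning step} turns the last extra node in preorder into a leaf. By parts 1 and 2, turning extra nodes into leaves never increases $W$ if the result is reduced. A \textit{filling step} splits the leftmost leaf of level at least $2$.

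Call $U_j$ \textit{complete} if all its leaves have level at most $1$. For $j\ge1$ it then has $2^{j-1}+1$ leaves, each of weight $1$. If $U_{t+1}$ is complete, it follows that
\begin{equation}\label{eq:unit}
u_{i-1}=2^{i-2}+1\quad\text{and}\quad d_i=1\qquad(3\le i\le t+2).
\end{equation}
In that case $U_{t+1}$ contains $e_t$ extra nodes and $Z_{t+1}=Y_t$, where
\[
e_t\triangleq2^t-t-1,\qquad Y_t\triangleq2^{t-1}F_{h-t+2}+F_{h-t+1}.
\]
As $Y_1=Y_2=F_{h+2}$, equation \eqref{eq:Z} gives $\Phi(h,0)=\Phi(h,1)=F_{h+2}$ for $h\ge3$.

Consider $z$ successive filling steps inside a subtree whose leaves initially have level at most $i$, where $i\ge2$. Whenever a node has been filled completely, more splits were made in it at level $2$ than above level $2$. The nodes that are split but unfinished lie on one path, at levels between $3$ and $i$. Therefore
\begin{equation}\label{eq:fill}
\text{at most }(z+i-2)/2\text{ of the }z\text{ steps split a node of level at least }3 .
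\end{equation}

\begin{definition}\label{def:R}
Let $e_t\le e<e_{t+1}$ with $2\le t\le h-2$. Put
\[
R(h,e)\triangleq Y_t+\min\{F_{h-t-1}\,c+F_{h-t-2}\,y\},
\]
where the minimum is over the nonnegative integers $a,\mu,c,y$ satisfying
\begin{equation}\label{eq:prog}
a\le t-2,\qquad y<2^{a+1},\qquad c\ge2^a-1+\sum_{i=0}^{t-2-a}\Big\lceil\frac{\mu}{2^i}\Big\rceil,\qquad c+2\mu+y\ge e-e_t,
\end{equation}
with $y=0$ if $t=h-2$. Also put $R(h,e_{h-1})\triangleq Y_{h-1}=2^{h-1}+1$.
\end{definition}

\begin{lemma}\label{lem:R}
The function $R(h,e)$ is nondecreasing in $e$, and $\Phi(h,e)\le R(h,e)$. For $e_t\le e<e_{t+1}$ with $2\le t\le h-2$,
\begin{equation}\label{eq:Rbounds}
\tfrac12F_{h-t-1}(e-e_t-1)\le R(h,e)-Y_t\le\tfrac12F_{h-t-1}(e-e_t+t-1).
\end{equation}
\end{lemma}
\begin{proof}
The choice $(a,\mu,c,y)=(0,2^{t-2},2^{t-1}-1,0)$ is feasible and has value $Y_{t+1}-Y_t$. Thus $R(h,e)\le Y_{t+1}=R(h,e_{t+1})$, and monotonicity follows. It also follows that a minimizer has $c\le2^{t-1}-1$, and hence $\mu\le2^{t-2}$.

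Given a minimizer, start with $U_{t+1}$ complete and all later $S_j$ leaves. In $S_{t+1}$, split every node of the top $a$ levels, and the leftmost $\lceil\mu/2^i\rceil$ nodes of level $3+i$ for $0\le i\le t-2-a$. Keep splitting its leftmost leaf of level at least $3$ until $c$ nodes are split, and then split all leaves of level $2$. In $S_{t+2}$, split $y$ nodes in breadth-first order. The leaves of $S_{t+1}$ have level at most $t+1-a$, and those of $S_{t+2}$ have at least that level, so the tree is reduced. It has at least $e$ extra nodes, and its weight is $R(h,e)$ by \eqref{eq:Z} and \eqref{eq:unit}. For $e=e_{h-1}$, take $U_h$ complete.

The sum in \eqref{eq:prog} is at least $2\mu-2^a$, so $c\ge2\mu-1$ and $e-e_t\le2c+y+1$. Since $F_{h-t-1}\le2F_{h-t-2}$ whenever $y>0$, the lower bound in \eqref{eq:Rbounds} follows. For the upper bound, take $a=y=0$, read $c$ and $\mu$ from the tree obtained by $e-e_t$ filling steps in the leaf $S_{t+1}$, and apply \eqref{eq:fill}.
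\end{proof}

The next lemma shows that a light tree has most of its extra nodes on a few levels. Its last step, in which many nodes on one level force a heavy ancestor, is also used by Schack \cite{Schack}.

\begin{lemma}\label{lem:decay}
There are absolute constants $\eta>0$ and $\theta\in(0,1)$ such that every reduced tree satisfies the following.
\begin{enumerate}
\item If $j\ge3$ and $S_j$ is not a leaf, then $Z_{j+1}\ge(1+\eta)Z_{j-2}$.
\item The $\nu$-th nonzero term of $m_2,m_3,\ldots$ is $O\big(\theta^\nu(W/\varphi^h)^{1/\gamma}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $Z_j\asymp\varphi^{h-j}u_j$. If $S_j$ is not a leaf, then
\[
g_{j-2}+g_j\ge g_{j-2}+d_j=u_{j-2}-u_{j-3}\ge u_{j-2}/3 .
\]
By \eqref{eq:Z}, $Z_{j+1}-Z_{j-2}\ge F_{h-j}u_{j-2}/3=\Omega(Z_{j-2})$. This proves part 1.

Let $m_i$ be the $\nu$-th nonzero term. If $m_j>0$, then $S_j$ is not a leaf. Applying part 1 at every third such level below $i$ gives $Z_i=\Omega((1+\eta)^{\nu/3}\varphi^h)$. Let $2^b\le m_i<2^{b+1}$. The subtree $U_{i+b}$ has $2^b$ nodes of level $i$, each of weight at least $u_i/2$. Hence
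\[
W\ge Z_{i+b}=\Omega\big((2/\varphi)^bZ_i\big)=\Omega\big(m_i^\gamma(1+\eta)^{\nu/3}\varphi^h\big),
\]
which gives part 2.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $k\le r\le2^{k-2}$. If a source has an optimal code with $l_r=k$, then $1/p_r\ge\Phi(k-1,r-k)$.
\end{lemma}
\begin{proof}
Call the probability of a node, divided by $p_r$, its \textit{mass}. Arrange the code tree as in Lemma~\ref{lem:exch}. Its nodes of depth at most $k-2$, together with the two leftmost nodes of depth $k-1$, form a reduced tree $T$ of height $h=k-1$. Let $\bar u_j$ be the mass of $U_j$. By Lemma~\ref{lem:exch}, the masses satisfy the hypothesis of Lemma~\ref{lem:basic}(2), so $\bar u_j\ge u_j$. If $T$ has at least $r$ leaves, we are done, since $\bar u_h=1/p_r$.

Otherwise, apply filling steps until we reach a tree $T'$ with $r$ leaves. This is possible because $r\le2^{h-1}$. Let $u_j'$ denote the weights in $T'$, and let $v$ be the last leaf of $T$ to be split. It suffices to prove that $u'_j\le\bar u_j$ for all $j$, which we do by induction.

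Each leaf of $T$ of level at least $2$ is a single symbol. Thus, if the last $\rho$ leaves of $T$ have level at least $2$, the remaining leaves contain at least $r-\rho$ of the symbols $1,\ldots,r$, and have total mass at least $r-\rho$. There are three cases.
\begin{enumerate}
\item No leaf of $U_j$ is split. Then $u_j'=u_j\le\bar u_j$.
\item Some leaf of $U_j$ is split, but $v\notin U_j$. Then $U_j$ becomes complete, so $u'_j$ is its number of leaves in $T'$. If $T$ has $\rho$ leaves outside $U_j$, then $u_j'\le r-\rho\le\bar u_j$.
\item $v\in U_j$. Let $v$ have level $i$, let $\sigma$ steps take place in its subtree, and let $\rho$ count the leaves of $T$ from $v$ onwards. In $T'$ there are $r-\rho-\sigma$ leaves to the left of $v$, all of weight $1$. By \eqref{eq:unit}, $v$ weighs at most $u'_{i-1}+\sigma$. The weight up to and including $v$ is therefore at most $r-\rho+u'_{i-1}$, while the mass is at least $r-\rho+\bar u_{i-1}$. A later leaf of $U_j$, of level $i'$, has weight $u'_{i'-1}$ and mass at least $\bar u_{i'-1}$. The induction hypothesis now gives $u_j'\le\bar u_j$.\qedhere
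\end{enumerate}
\end{proof}

\section{Main Results}
We first identify $I(r,k)$ and deduce the intervals that force a length. We then evaluate $\Phi$.

\subsection{Interval of the $r$-th Largest Probability}
\begin{theorem}\label{thm:main}
The set $I(r,k)$ is empty if $r\ge2^k$. Otherwise it is an interval with endpoints $1/B(r,k)$ and $1/A(r,k)$, where
\[
A(r,k)=\begin{cases}
2^{k-r-1}F_{r+2}+\frac12F_{r+1},& r<k,\\
\Phi(k-1,r-k),& k\le r\le2^{k-2},\\
r,& 2^{k-2}<r<2^k,
\end{cases}
\]
and, with the convention $1/\infty=0$,
\[
B(r,k)=\begin{cases}
2^{k+1}-1,& r=1,\\
\infty,& 2\le r\le2^{k-1},\\
3\max\{2^{k+1}-r-2,\ 21\cdot2^{k-3}-2r-2\},& 2^{k-1}<r<2^k.
\end{cases}
\]
\end{theorem}
\begin{proof}
If $l_r=k$, then Kraft's inequality for the first $r+1$ symbols gives $r<2^k$. For such $r$ we prove that $A\le1/p_r\le B$. We also approach each bound by finite sources with more than $r$ symbols. Lemma~\ref{lem:ext} then supplies every value strictly between the endpoints.

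\textit{1) Right endpoint for $r<k$.} Scale the probabilities so that symbol $r$ has weight $1$. The truncation at depth $k$ has at least $k+1\ge r+2$ leaves, and at most $r-1$ of them have depth less than $k$. So depth $k$ contains a sibling pair that avoids symbol $r$. Its parent weighs at least $1$, and hence one of its members weighs at least $\frac12$. By Lemma~\ref{lem:exch}, we may put that member and symbol $r$ first at depth $k$.

Now truncate at depth $h=k-1$, and let $\bar u_j$ be the weight of $U_j$. Then $\bar u_0\ge\frac32$, and every node of level $0$ weighs at least $1$. The symbols of length less than $k$ are among the last $r-1$ leaves, so none lies in $S_0,\ldots,S_{h-r}$. For $j\le h-r$, the subtree $S_j$ therefore has $2^j$ nodes of level $0$. It follows that $\bar u_j\ge2^j+\frac12$ for $j\le h-r+1$. Lemma~\ref{lem:exch} also gives $\bar u_{j+1}\ge\bar u_j+\bar u_{j-1}$, whence
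\[
\frac1{p_r}=\bar u_h\ge F_r\bar u_{h-r+1}+F_{r-1}\bar u_{h-r}\ge2^{h-r}F_{r+2}+\tfrac12F_{r+1}.
\]

For equality, take a perfect tree of height $k-r+1$ with leaf weights $1,\frac12,\ldots,\frac12$. Repeat the following $r-1$ times: give the current root, as its right sibling, a leaf as heavy as its left child. Reading the levels from the top, each from left to right, verifies the sibling property. The leaf of weight $1$ is symbol $r$ and has depth $k$.

\textit{2) Right endpoint for $k\le r\le2^{k-2}$.} The bound is Lemma~\ref{lem:norm}. Conversely, prune a tree attaining $\Phi(k-1,r-k)$ until it has exactly $r$ leaves. Split its first leaf into leaves of weights $1$ and $\epsilon$, so that $u_0=1+\epsilon$. Recompute the leaves of positive level by the rule of Definition~\ref{def:red}. The induction in Lemma~\ref{lem:basic}(1) still applies and gives the sibling property. The new leaf of weight $1$ is symbol $r$ and has depth $k$. The total weight tends to $\Phi(k-1,r-k)$ as $\epsilon\to0$.

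\textit{3) Right endpoint for $r>2^{k-2}$.} Clearly $p_r\le1/r$. Take $r-1$ weights $1+\epsilon$, followed by $1$ and $\epsilon$. Merging the last two leaves $r$ equal weights. Their optimal tree has height at most $k$ and has a leaf of depth $k-1$. Assign that leaf to the merged symbol and apply Theorem~\ref{thm:huff}.

\textit{4) Left endpoint for $r\le2^{k-1}$.} If $r=1$, there are $2^k$ nodes of depth $k$. The leaves among them have probability at most $p_1$, and the internal nodes have probability at most $2p_1$ by Lemma~\ref{lem:exch}. So $1/p_1\le2^{k+1}-1$. The uniform source on $2^{k+1}-1$ symbols attains this.

If $2\le r<k$, the example of part 1 has $l_1=1$. Increasing the first weight preserves optimality and sends $p_r$ to $0$.

If $2\le k\le r\le2^{k-1}$, take a left-justified tree of height $k-1$ with $r$ leaves, and give each leaf of level $j$ the weight $2^j$. Replace the first leaf by a pair of leaves of weight $\epsilon$. At level $j$, the first node now weighs $2^j-1+2\epsilon$ and the others weigh $2^j$. Reading the levels from right to left verifies the sibling property. Here $l_r=k$, and $p_r\to0$ as $\epsilon\to0$.

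\textit{5) Left endpoint for $r>2^{k-1}$.} Scale so that symbol $r$ has weight $\frac13$. The node of depth $k$ containing symbol $r+1$ weighs at most $\frac23$. Put this node and symbol $r$ first, truncate at depth $h=k$, and let $\bar u_j$ be the weight of $U_j$. Then $\bar u_1\le1$, and every node of level $j<k$ weighs at most $\bar u_{j+1}$.

The truncated tree has $n\ge r+1\ge2^{k-1}+2$ leaves. Let $M$ of them have level $0$, where $2^b\le M<2^{b+1}$. Write $j(v)$ for the level of a leaf $v$. From $\sum_v2^{j(v)}=2^k$ we get
\[
\sum_{v:\,j(v)\ge1}\big(2^{j(v)}-2\big)=2^k-2n+M\le M-4<2^{b+1}-4 .
\]
Thus $b\ge2$, no leaf has level above $b$, and at most one leaf has level $b$.

For $1\le j\le b$ we have $\bar u_j\le2^j-1$. Hence a leaf of level $j<b$ weighs at most $2^{j+1}-1$. The first two leaves together weigh at most $1$. Consequently, if the first $n'\ge2$ leaves have levels below $b$, their total weight is at most
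\begin{equation}\label{eq:run}
2\sum2^{j(v)}-n'-1,
\end{equation}
where the sum runs over those leaves. If no leaf has level $b$, this gives $1/(3p_r)\le2^{k+1}-r-2$.

Otherwise the last leaf has level $b$. Then $b\le k-2$, since $b=k-1$ would give $n=2^{k-1}+1$. So $U_{b+1}$ avoids the last leaf and contains all leaves of level $0$. If it has $n'$ leaves, then $n-n'-1\le(2^k-3\cdot2^b)/2$. The last leaf weighs at most $\bar u_{b+1}$. Applying \eqref{eq:run} to the first $n-1$ leaves and to $U_{b+1}$, we obtain
\begin{align*}
\frac1{3p_r}&\le\big[2(2^k-2^b)-n\big]+\big[2^{b+2}-n'-1\big]\\
&\le2^{k+1}+2^{k-1}+2^{b-1}-2n\le21\cdot2^{k-3}-2r-2 .
\end{align*}

Two examples attain the bound. In each, a left-justified tree begins with $M$ leaves of depth $k$, weighing $1,2,3,3,\ldots,3$, and continues with $M'$ leaves of depth $k-1$ and weight $9$. The leaf of weight $2$ is then split into two leaves of weight $1$.
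\begin{itemize}
\item Take $M=2r+2-2^k$ and $M'=2^k-r-1$. The total weight is $3(2^{k+1}-r-2)$.
\item The second term in $B$ is the larger exactly when $r<5\cdot2^{k-3}$, which forces $k\ge4$. In that case take $M=2r-3\cdot2^{k-2}$ and $M'=3\cdot2^{k-2}-r$. Add a last leaf of depth $2$, as heavy as the left child of the root. The total weight is $3(21\cdot2^{k-3}-2r-2)$.
\end{itemize}
In both examples the first leaf is symbol $r$. For $j\ge2$, every node of depth $k-j$ weighs at least $3(2^j-1)$. Every node one step deeper that does not contain the added leaf weighs at most $9\cdot2^{j-2}\le3(2^j-1)$. Reading the levels from right to left therefore verifies the sibling property.
\end{proof}

Say that the value $p_r=p$ \textit{determines} $l_r$ if $p$ lies in $I(r,k)$ for exactly one $k$. Every optimal code of every infinite source with $p_r=p$ then has $l_r=k$.

\begin{corollary}\label{cor:forced}
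Let $p\in(0,1/r)$ be different from the endpoints of all the intervals $I(r,k)$. The value $p_r=p$ determines $l_r$ if and only if one of the following holds.
\begin{enumerate}
\item $r=1$ and $p\in(\frac2{2^{k+1}+1},\frac1{2^k-1})$ for some $k$. Then $l_1=k$.
\item $r=2$ and $p\in(\frac14,\frac12)$. Then $l_2=2$.
\item $r=2^s$ with $s\ge2$, and $p\in(\frac1{r+1},\frac1r)$. Then $l_r=s+1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The case $r=1$ is read directly from Theorem~\ref{thm:main}. Let $2^s\le r<2^{s+1}$ with $s\ge1$. Lengths up to $s$ are impossible, and $I(r,k)$ has left endpoint $0$ for all $k\ge s+2$. We will use the bound $\Phi(h,e)\le2^{h-1}+1$.

Suppose that $r>2^s$. Then $I(r,s+2)$ has endpoints $0$ and $1/r$, and $I(r,s+1)$ has right endpoint $1/r$. Moreover,
\[
A(r,s+3)<3(2^{s+1}-1)\le B(r,s+1),
\]
because $A(3,4)=13/2$ and $A(r,s+3)\le2^{s+1}+1$ for $r\ge5$. So $p$ lies in $I(r,s+2)$, and also in $I(r,s+1)$ or $I(r,s+3)$.

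Suppose that $r=2^s$. Then $I(r,s+1)$ has endpoints $0$ and $1/r$, and it remains to find $\min_{k\ge s+2}A(r,k)$. For $r=2$ this is $A(2,3)=4$. For $r\ge4$ we claim that it is $r+1$. First, $A(r,s+2)\le r+1$. For $k>r$ we have $A(r,k)\ge F_{r+2}\ge r+1$. For $s+2\le k\le r$, the value $A(r,k)$ is an integer. A reduced tree with at least $r$ leaves and weight at most $r$ would consist of exactly $r$ leaves of weight $1$. It would then be complete and have an odd number of leaves, which is impossible.
\end{proof}

\begin{remark}
We have $A(r,k)>F_{k+1}$ whenever $r\notin\{k,k+1\}$, so the bound of \cite{KN} is strictly improved at these ranks. For $r<k$, this follows from $2^{k-r-1}F_{r+2}\ge F_{k+1}$. For $k+2\le r\le2^{k-2}$, it follows from \eqref{eq:Z}, because a tree with two extra nodes has one of level at least $3$. In the remaining range, $A(r,k)=r>\max\{k+1,2^{k-2}\}\ge F_{k+1}$.
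\end{remark}

\subsection{The Right Endpoint for Intermediate Ranks}
\begin{theorem}\label{thm:phi}
For $0\le e\le2^{h-1}-h$ we have $\Phi(h,e)\asymp\varphi^h(e+1)^\gamma$. Moreover, there is an absolute constant $N_0$ such that
\[
\Phi(h,e)=R(h,e)\qquad\text{whenever }N_0\le e\le2^{h-1}-h .
\]
Thus $I(r,k)$ has right endpoint $1/R(k-1,r-k)$ for $k+N_0\le r\le2^{k-2}$.
\end{theorem}
\begin{proof}
Summing Lemma~\ref{lem:decay}(2) over $\nu$ gives $W(T)=\Omega(\varphi^he(T)^\gamma)$. Together with $\Phi(h,0)=F_{h+2}$ and $\Phi(h,e)\le Y_{t+1}$ for $e\le e_{t+1}$, this proves the first statement.

For the second, define on $1\le x\le2^{h-1}$ the functions
\[
\psi_\tau(x)=2^\tau F_{h-\tau}+\frac x2F_{h-\tau-1},\qquad\Psi_h(x)=\min_{0\le\tau\le h-2}\psi_\tau(x).
\]
The lines $\psi_\tau$ and $\psi_{\tau+1}$ agree at $2^{\tau+1}$, and the slopes do not increase with $\tau$. Hence $\Psi_h=\psi_\tau$ on $[2^\tau,2^{\tau+1}]$. In particular, $\Psi_h(x)\asymp\varphi^hx^\gamma$, and its slope is $\asymp\varphi^hx^{\gamma-1}$. By \eqref{eq:Rbounds}, uniformly in $h$,
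\begin{equation}\label{eq:RPsi}
R(h,e)=(1+o(1))\Psi_h(e)\qquad(e\to\infty).
\end{equation}
Let $\kappa$ be the limit inferior of $W(T)/\Psi_h(e(T))$ as $e(T)\to\infty$, over reduced trees of all heights. The first statement and \eqref{eq:RPsi} give $0<\kappa\le1$.

Call a reduced tree \textit{best} if no reduced tree of the same height has at most its weight and at least its number of extra nodes, with one inequality strict. Each value $\Phi(h,e)$ is attained by a best tree. A best tree has no leaf of level $2$, since splitting one costs nothing. Call a sequence of best trees \textit{extremal} if $e=e(T)\to\infty$ and $W/\Psi_h(e)\to\kappa$. Such sequences exist. We will prove that
\begin{equation}\label{eq:claim}
W\ge R(h,e)\quad\text{for all but finitely many terms of any extremal sequence.}
\end{equation}

This implies the theorem. Indeed, \eqref{eq:RPsi} and \eqref{eq:claim} give $\kappa=1$. Suppose that $\Phi(h,e)<R(h,e)$ for pairs with $e\to\infty$. Best trees attaining these minima satisfy $W(T)<R(h,e(T))$ by Lemma~\ref{lem:R}. By \eqref{eq:RPsi} they form an extremal sequence, contrary to \eqref{eq:claim}.

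To prove \eqref{eq:claim}, suppose that every term of some extremal sequence has $W<R(h,e)$. We pass to subsequences freely and use two facts.
\begin{itemize}
\item[(a)] The $\nu$-th nonzero $m_i$ is $O(\theta^\nu e)$, by Lemma~\ref{lem:decay}(2).
\item[(b)] No reduced tree of the same height with $(1-o(1))e$ extra nodes is lighter by $\Omega(W)$, by the definition of $\kappa$.
\end{itemize}
Let $t\le h-1$ be the largest index for which $U_{t+1}$ is complete, and let $J$ be the largest index for which $S_J$ is not a leaf.

\textit{Step 1: $2^t\asymp e$.} We may assume that, for each $\nu$, the $\nu$-th nonzero $m_i$ divided by $e$ converges, a missing term being counted as zero. By (a), the limits sum to $1$. Let $b+1$ be the level of the first term with a positive limit. Then $m_{b+1}=\Omega(e)$, and $e'=\sum_{i>b}m_i=(1-o(1))e$.

Suppose that $b\ge3$ along a subsequence. Remove all extra nodes of level at most $b$, which does not increase $W$. At level $b$, the spine node now weighs $F_{b+2}$ and every other node weighs $F_{b+1}$. The total weight is a linear function of this pair of values.

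Form two further reduced trees from the part of $T$ at levels $b$ and above. In $T_1$, split only the first node of level $b$. In $T_2$, split all $2m_{b+1}+2$ nodes of level $b$, and then split the first new leaf. The corresponding pairs of values are $(2,1)$ and $(3,2)$, and
\[
(F_{b+2},F_{b+1})=F_{b-2}\,(2,1)+F_{b-1}\,(3,2).
\]
The trees $T_1$ and $T_2$ have heights $h-b+1$ and $h-b+2$, and they have $e'$ and $e'+2m_{b+1}+1$ extra nodes. Therefore
\begin{align*}
W&\ge F_{b-2}W(T_1)+F_{b-1}W(T_2)\\
&\ge(\kappa-o(1))\big[F_{b-2}\Psi_{h-b+1}(e')+F_{b-1}\Psi_{h-b+2}(e'+2m_{b+1}+1)\big].
\end{align*}
The Fibonacci addition formula gives $F_{b-2}\Psi_{h-b+1}(e')+F_{b-1}\Psi_{h-b+2}(e')=\Psi_h(e')$. By the slope estimate, the bracket exceeds this value by $\Omega(\varphi^he^\gamma)$. This contradicts $W/\Psi_h(e)\to\kappa$.

Hence $b\le2$ eventually. Since there is no leaf of level $2$, we have $m_2=2m_3+1$, and so $m_2\asymp e$. Level $1$ has $2m_2+2$ nodes, and this number lies in $[2^t,2^{t+1})$. Thus $2^t\asymp e$ and $W\asymp2^t\varphi^{h-t}$. Note also that if $t\le h-2$, then $S_{t+1}$ has a leaf of level at least $3$. All leaves to the right of $S_{t+1}$ then have level at least $3$.

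\textit{Step 2: $J\le t+3$.} Suppose first that $J-t\to\infty$. An extra node of level $i$ in $S_j$ forces $m_i\ge2^{j-i}$. So the extra nodes of $S_{J-2}$, $S_{J-1}$ and $S_J$ have levels at least $J-2-\log_2e$, which tends to infinity. Since $m_2,\ldots,m_t$ are nonzero and $t\to\infty$, fact (a) shows that there are $o(e)$ such nodes. By Lemma~\ref{lem:decay}(1), replacing the three subtrees by leaves gives weight $Z_{J-2}\le W/(1+\eta)$. This contradicts (b).

Suppose next that $J-t$ is a constant at least $4$, and put $q=h-J\ge1$. We claim that
\[
d_{t+4}=u_{t+1}+s_{t+1}-s_{t+2}>2^{t-2}.
\]
If $S_{t+2}$ is a leaf, then $d_{t+4}=s_{t+1}\ge u_t$ and the claim holds. Otherwise each of its two children weighs at most $s_{t+1}$. Each also weighs at most $3\cdot2^{t-2}$, since a leaf of level $3\le i\le t+2$ weighs $2^{i-2}+1\le3\cdot2^{i-3}$. As $u_{t+1}=2^t+1$, the claim again follows.

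Replacing $S_J$ by a leaf thus saves $F_qg_J\ge F_qd_{t+4}=\Omega(W)$. By (b), $n_J=\Omega(e)$. Only $O(1)$ nodes of $S_J$ lie above level $t+2$, so $S_J$ has a leaf of level at most $t+2$. Hence every leaf of $U_J$ has level $i\le t+2$. Such a leaf weighs at least $2^{i-2}+\frac12$, and exactly $2^{i-2}+1$ if it lies in $S_{J-2}$ or $S_{J-1}$. If $U_{J-1}$ has $n$ leaves, we obtain
\[
u_{J-1}\ge2^{J-3}+\tfrac12(n+n_{J-2}),\qquad s_{J-1}=2^{J-3}+n_{J-1}.
\]
Also $g_J\ge n_J$, because the root of $S_J$ contributes at least $2$ and each other internal node at least $1$. Now
\[
W=F_{q+2}u_{J-1}+F_{q+1}s_{J-1}+F_qg_J,\qquad e\le n+n_{J-1}+n_J .
\]
Using Lemma~\ref{lem:basic}(5) and $F_{q+2}\ge3F_{q-1}$, we conclude that
\begin{align*}
2\big(W-\psi_{J-3}(e)\big)&\ge F_{q+2}n_{J-2}-F_{q-1}(n_J-n_{J-1})\\
&\ge(F_{q+2}-2F_{q-1})n_{J-2}\ge\tfrac1{12}F_{q+2}n_J=\Omega(W).
\end{align*}
Since $\psi_{J-3}\ge\Psi_h$, this contradicts $\kappa\le1$. So $J\le t+3$ eventually.

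\textit{Step 3: $W\ge R(h,e)$.} This is clear if $t=h-1$, so let $t\le h-2$. Let $c$ and $\mu$ count the internal nodes of $S_{t+1}$ of level at least $3$ and of level exactly $3$, respectively. Let $y$ and $z$ count the internal nodes of $S_{t+2}$ and $S_{t+3}$, with the value zero for a subtree that does not exist. Completing $U_{t+2}$ takes $D=2^t-1-c-2\mu$ splits, of which $\delta=2^{t-1}-1-c$ are at level $3$ or above. When truncated at level $2$, the subtree $S_{t+1}$ has $c+1\ge2\mu+1$ leaves. Hence $D\ge2\delta+1$.

Write $f_i=F_{h-t-i}$. If $y>0$ then $f_1\le2f_2$. If $z>0$ then $1\le f_3\le f_2\le2f_3$ and $f_1=f_2+f_3$. From \eqref{eq:Z}, \eqref{eq:unit} and $d_{t+3}=u_{t+1}-s_{t+1}=1+\delta$, we get
\begin{equation}\label{eq:local}
e=e_{t+1}-D+y+z,\qquad
W=Y_{t+1}+f_2y+\begin{cases}-f_1\delta,&z=0,\\ f_3z-f_2\delta,&z>0.\end{cases}
\end{equation}
If $y+z\ge D$, complete $U_{t+2}$ and perform $D$ pruning steps. This preserves $e$. It lowers the weight by at least $f_2D-f_1\delta>0$ when $z=0$, and by at least $f_3D-f_2\delta>0$ when $z>0$. That is impossible for a best tree. So $e_t\le e<e_{t+1}$, and hence $W<Y_{t+1}$.

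Suppose that $z>0$. Then \eqref{eq:local} gives $\delta>y+z/2$. Lemma~\ref{lem:basic}(5) gives $z\le2y+1$, so $y\le\delta$ and $z\le\delta$. Replace $S_{t+3}$ by a leaf, which saves $f_3(z+\delta)$. We can regain $z$ extra nodes at no greater cost. Let $i$ be the highest level of a leaf of $S_{t+1}$, so that $2^{i-2}-1\le\delta$.
\begin{itemize}
\item If $\delta\ge9$, then $i-2\le\delta/3$. Perform $z$ filling steps, which stay in $S_{t+1}$ because $z\le D$. By \eqref{eq:fill}, they cost at most $f_1(z+\delta/3)/2\le f_3(z+\delta)$.
\item If $\delta\le8$, then $i\le5$ and $y+z\le16$. Rebuild $S_{t+2}$ with $y+z$ internal nodes in breadth-first order. For $t\ge8$ the tree is reduced, and the cost is $f_2z\le f_3(z+\delta)$.
\end{itemize}
The new tree has the same $e$ and no greater weight, so it is best and has the same $W$. We may therefore assume that $z=0$.

Finally, let $t+1-a$ be the highest level of a leaf of $S_{t+1}$. Then $a\le t-2$, and the top $a$ levels of $S_{t+1}$ consist of internal nodes. Each lower level $3+i$ has at least $\lceil\mu/2^i\rceil$ internal nodes in $S_{t+1}$. The subtree $S_{t+2}$, if it exists, has at most $2^{a+1}$ leaves. Thus $(a,\mu,c,y)$ satisfies \eqref{eq:prog}, and $W=Y_t+f_1c+f_2y\ge R(h,e)$. This contradiction proves \eqref{eq:claim}.
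\end{proof}

Whenever Theorem~\ref{thm:phi} gives $\Phi=R$, the closed-form bounds \eqref{eq:Rbounds} locate it within a relative error $O((\log e)/e)$. For instance, if $r\le2^{k-2}$ and $r-k=2^t-t-1\ge N_0$, the right endpoint of $I(r,k)$ is exactly $1/(2^{t-1}F_{k-t+1}+F_{k-t})$. The following example shows that some threshold $N_0$ is necessary.

\textit{Counterexample:} Take $h=9$. Let $U_4$ be complete, let $S_5$ and $S_7$ each have one internal node, and let $S_4$, $S_6$ and $S_8$ be leaves. The leaf weights are nine $1$'s followed by $5,5,5,14,14,14,38$, and $e(T)=6$. Hence $\Phi(9,6)\le104$, whereas $R(9,6)=97+5+3=105$.

\section{Conclusion}
For binary codes and infinite sources of finite entropy, we identified the endpoints of the interval of values of $p_r$ that allow $l_r=k$, for every $r<2^k$. This extends the intervals of Liu and Yan from the most likely symbol to all symbols. It also gives, up to endpoints, every case in which $p_r$ alone determines $l_r$.

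One part of the answer is less explicit than the rest. When $r\le2^{k-2}$ and $2\le r-k<N_0$, the right endpoint is given exactly only by the finite minimization \eqref{eq:phi}. Our proof does not supply a value of $N_0$, and the counterexample shows that $N_0\ge7$. The least valid threshold remains to be found.

\end{document}
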